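# Computing Higher-order Statistics Faster than Any Forward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that forward algorithms are superpolynomially far from optimal for statistics of high order. A forward algorithm computes an expectation by evaluating a computation graph in a semialgebra, and it pays at least the dimension of that semialgebra. For a polynomial of degree $d$ in $n$ additive features, the dimension needed can be $R^{1/2-o(1)}$, where $R=\binom{n+d}{d}$. We prove that, whenever $d$ and $n/d$ tend to infinity, $R^{o(1)}$ ring operations suffice. This holds for every computation graph of size $R^{o(1)}$ and every polynomial that can itself be evaluated that fast. The same bound holds for applying the polynomial as a differential operator, which lowers the exponent for counting multilinear monomials from $d/2$ to $o(d)$. For tensor products of large semialgebras of bounded order, only the semisimple quotients contribute to the leading exponent of the cost. Subtraction is provably necessary. The proofs reduce arbitrary pairs of computation graphs to the tensor network contraction behind the recent refutations of the Exponential Time Hypothesis.

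**Keywords:** forward algorithm, expectation semiring, tensor product, higher-order derivatives, probabilistic circuits

## 1. Introduction

In this paper, we ask how much of the cost of a composed forward algorithm is inherent in the quantity it computes. We show that, for the higher-order analogues of the expectation semiring, almost none of the exponent is.

Expectations over trellises and parse forests are usually computed by changing the semiring. Examples are first-order expectations (Eisner, 2001), second-order expectations (Li and Eisner, 2009), and cross moments (Ilić et al., 2012). Azuma, Shimbo, and Matsumoto (2017) unified these constructions. In their framework, a primitive statistic is a monoid homomorphism into a semialgebra, primitives are combined by tensor product, and the answer is read off by a multilinear mapping. Combining $m$ primitives of dimension $n$ costs at least $n^m$. A backward pass takes over one first-order factor.

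The same method is used in exact algorithms. For summing the coefficients of the multilinear monomials of degree $d$ in a circuit, Koutis and Williams (2009) proved a barrier of about $n^{d/2}$ for evaluation in commutative algebras. Pratt (2019) and Arvind et al. (2019) attained the exponent $d/2$, and Pratt proved it optimal for black-box algorithms. Brand and Pratt (2020) apply a general differential operator by evaluating the circuit in the operator's apolar algebra. When the statistic is itself a circuit, Khosravi et al. (2019) compute its moments efficiently if it decomposes in the same way as the model, and prove #P-hardness otherwise.

The Exponential Time Hypothesis was refuted in October 2026, in preprints by OpenAI and by Claude (Anthropic); see Brunner et al. (2026). The refutation extends to counting and to ring-valued constraints (arXiv:2612.34699). We use the underlying fact that tensor networks with many small tensors can be contracted in subexponential time. **We do not claim that fact as new.** Lemma 5 states the version we need. Its proof is included for completeness and gives a weaker rate than the cited work.

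A computation graph is not such a network: its derivations have different shapes, and a feature may occur anywhere in them. Our approach is to describe both the model and the statistic by graphs for tensors with $d$ indices. We cut each graph into small pieces separately, in the manner of depth reduction (Hyafil, 1979; Valiant et al., 1983). The pieces of the two graphs then form a network. No element of the large semialgebra is ever formed.

There are four contributions. First, the pointwise product of any fixed number of tractable models can be summed in subexponential time, with no compatibility assumption (Theorem 1). Second, a polynomial statistic can be averaged in time $R^{o(1)}$ exactly when it can be evaluated in time $R^{o(1)}$ (Theorem 2 and Corollary 1). Third, for primitives of bounded order, the factor $n^m$ in the tensor product framework is replaced by $n^{o(m)}$ times the dimension of the semisimple quotient (Theorem 3). Fourth, we delimit these results. Forward, forward-backward, and subtraction-free algorithms cannot achieve them (Lemma 1), and the remaining semisimple factor encodes counting for general Boolean circuits (Theorem 4).

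Section 2 recalls forward algorithms and bounds their cost from below. Section 3 develops the new algorithms, and Section 4 concludes. The lemmas are proved in the appendices.

## 2. Forward Algorithms

### 2.1 Computation Graphs and Statistics

Let $K$ be a commutative ring. This covers the cancellative commutative semirings of Azuma et al., since each embeds in its ring of differences. All algebras are commutative, associative, and unital. We write $[n]=\{1,\dots,n\}$, write $[\![\,\cdot\,]\!]$ for the indicator of a condition, and take logarithms to base 2.

Cost is the number of additions, subtractions, and multiplications in $K$. Our algorithms are deterministic and never inspect ring values. Their bookkeeping fits within the same bounds.

**Definition 1 (Computation Graph).** A *computation graph* is a finite dag with a designated output node. Each internal node is a sum of one or two inputs or a product of two inputs. Its *size* is the number of nodes. Given values on the sources, the *forward variable* $\alpha(v)$ is the value of node $v$, and $\alpha_G$ is the value of the output. A *graph for a polynomial* has constants and variables on its sources and outputs that polynomial.

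**Definition 2 (Statistic and Forward Algorithm).** Suppose that $G$ outputs $\sum_{\boldsymbol i}c_{\boldsymbol i}\prod_v x_v^{i_v}$ when each source $v$ carries its own variable $x_v$. Give each source a weight $w(v)\in K$ and a feature vector $\phi(v)\in K^n$. For a *statistic* $F\colon K^n\to K$, put
$$\langle F\rangle_G=\sum_{\boldsymbol i}c_{\boldsymbol i}\Big(\prod_v w(v)^{i_v}\Big)F\Big(\sum_v i_v\phi(v)\Big).$$
A *forward algorithm* for $F$ consists of a $K$-algebra $A$, a monoid homomorphism $f\colon(K^n,+)\to(A,\cdot)$, and a linear map $L$ with $F=L\circ f$. It computes $\langle F\rangle_G=L(\alpha_G)$ from the source values $w(v)f(\phi(v))$. Its *dimension* is that of $A$.

**Definition 3 (Order and Blocks).** An algebra has *order at most $\ell$* and *$\sigma$ blocks* if it is a direct product of $\sigma$ algebras of the form $K1\oplus N$, where $N$ is an ideal with a finite basis and $N^{\ell+1}=0$. It is given by its structure constants in a basis adapted to this decomposition.

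Every finite-dimensional algebra over $\mathbb C$ has this form for some $\ell$, and $\sigma$ is the dimension of its semisimple quotient. Expectation semirings have one block.

**Example 1 (Product of Inner Products).** Let the feature vector be $z=(u_1,u_1',\dots,u_m,u_m')$ with $u_j,u'_j\in K^k$, and let
$$F_{m,k}(z)=\prod_{j=1}^m (u_j\cdot u'_j).$$
Each factor has a forward algorithm of order 2 with basis $1,e_1,\dots,e_k,e'_1,\dots,e'_k,\omega$. Here $e_ae'_a=\omega$, and all other products of non-identity basis elements vanish. The homomorphism is
$$(u,u')\mapsto 1+\sum_a u_ae_a+\sum_a u'_ae'_a+(u\cdot u')\,\omega,$$
and $L$ takes the coefficient of $\omega$. The tensor product of $m$ copies computes $F_{m,k}$ in dimension $(2k+2)^m$.

### 2.2 Cost of Forward and Forward-backward Algorithms

In the formalization of Azuma et al., a forward-backward algorithm over $A$ returns the $A$-valued sums $\langle f\rangle_G$ and $\langle \psi f\rangle_G$ for any number of additive functions $\psi$. Over $\mathbb Q$, the statistics obtained linearly from these are those of the form
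$$F(z)=L_0(f(z))+\sum_i z_i\,L_i(f(z)).\tag{1}$$

**Lemma 1.** Let $K=\mathbb Q$.

1. Every forward algorithm for $F_{m,k}$ has dimension at least $k^m$.
2. Every representation (1) of $F_{m,k}$ has $\dim A\ge k^m/(2mk+1)$.
3. There is a constant $\gamma>0$ such that the following holds for all $k$ and all large $m$ divisible by 9. For some $G$ of size $O(mk^3)$ with fixed 0/1 features, every graph with non-negative constants that computes $\langle F_{m,k}\rangle_G$ from the weights has size at least $k^{\gamma m}$.

The third statement covers any number of subtraction-free passes, in any order. Nevertheless, we will compute $\langle F_{m,k}\rangle_G$ with $k^{o(m)}$ operations on every graph of size $k^{o(m)}$, as $k,m\to\infty$.

## 3. Contraction Algorithms

### 3.1 Tensor Graphs

**Definition 4 (Tensor Graph).** Let $I$ be a finite set of *positions*. A *tensor graph* over the alphabet $[n]$ is a computation graph in which each node $v$ has a *scope* $I(v)\subseteq I$ and computes a function $[n]^{I(v)}\to K$, subject to these conditions:

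- A source is a constant, with empty scope, or an explicitly listed function of one position.
- The inputs of a sum have the same scope as the sum.
- The scopes of the inputs of a product partition its scope.
- The output has scope $I$.

These are the smooth and decomposable circuits of the probabilistic circuit literature, with arbitrary constants. The first lemma obtains one from any graph by fixing an order on the factors of each monomial. Arvind et al. (2019) use ordered versions of circuits in a similar way.

**Lemma 2 (Ordering).** Let $P$ have a graph of size $s$ in variables $x_{j,a}$, where $j\in[r]$ is the *group* and $a\in[n]$. Let $P_{\boldsymbol d}$ be the component of $P$ that has degree $d_j$ in group $j$ for every $j$. Let $I$ consist of $d_j$ positions for each group $j$, and write $j(p)$ for the group of position $p$. Then one can construct a tensor graph of size $O(3^{|I|}s)$ for a function $T\colon[n]^I\to K$ such that
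$$P_{\boldsymbol d}=\sum_{\boldsymbol a\in[n]^I}T(\boldsymbol a)\prod_{p\in I}x_{j(p),a_p}.\tag{2}$$

If every $d_j$ equals 1, then $T$ is simply the array of coefficients of $P_{\boldsymbol d}$.

The second lemma is a form of depth reduction. A *table* is a function of a subset of the positions.

**Lemma 3 (Splitting).** Let $T$ have a tensor graph of size $s$ on $m$ positions, and let $b\ge1$ be an integer. Then $T$ is a sum of at most $s^{2m/b}$ terms. Each term is a product of at most $2m/b+1$ tables whose scopes partition the positions and have size at most $b$. Each table has a tensor graph of size at most $s$, and these graphs can be listed in polynomial time per term.

### 3.2 Networks and Products of Tensor Graphs

**Definition 5 (Network).** A *network* consists of sites and wires. Each wire joins two distinct sites and carries one bit. Each site has a $K$-valued table indexed by the bits on its wires. The *value* of the network is the sum, over all assignments of bits, of the product of the tables. A *$(t,\lambda)$-network* has $t$ sites and exactly $\lambda$ wires between every two of them.

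A network with at most $\lambda$ wires between every two sites can be padded to one with exactly $\lambda$. We let the tables vanish unless every added wire carries 0.

**Lemma 4 (Routing).** Consider a network with $t$ sites and at most $\Delta$ wires at each site. For every integer $\lambda\ge2\lceil2\Delta/t\rceil$, one can construct a $(t,\lambda)$-network with the same value in $2^{O(\lambda t)}$ steps.

**Lemma 5 (Contraction).** For every $0<\delta\le1/2$ there is an integer $t$, with $1/\delta\le t\le2^{(1/\delta)^{O(1)}}$, such that the value of any $(t,\lambda)$-network with $\lambda\ge t$ can be computed with $2^{O(\delta\lambda t^2)}$ operations. The implied constants are absolute.

**Theorem 1 (Products of Tensor Graphs).** For all $c\ge2$ and $0<\varepsilon\le1/2$ there is $C\le2^{(c/\varepsilon)^{O(1)}}$ such that the following holds. Let $T_1,\dots,T_c\colon[n]^m\to K$ have tensor graphs of size at most $s$, with $n\ge2$. Then
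$$\sum_{\boldsymbol a\in[n]^m}T_1(\boldsymbol a)\cdots T_c(\boldsymbol a)$$
can be computed with $(sn)^C\,n^{\varepsilon m}$ operations.

*Proof.* We may assume $m\ge1$. Let $\delta=\varepsilon/(Bc)$ for a large absolute constant $B$, and take $t$ from Lemma 5. Then $t\ge2c$.

Apply Lemma 3 to every $T_i$ with $b=\lceil4cm/t\rceil$, and multiply out. This gives at most $s^{2cm/b}\le s^{t/2}$ terms. Each is a product of at most $c(2m/b+1)\le t$ tables, and each position occurs in exactly $c$ of them.

Fix one term. Encode letters by $\kappa=\lceil\log n\rceil$ bits, letting the tables vanish on unused codes. Make each table a site. For each position, join the $c$ sites containing it along a path, with $\kappa$ wires for each link. An interior site of the path requires its two copies of the letter to agree. Add sites with constant table 1 until there are $t$ sites. The value of this network is the sum of the term over $\boldsymbol a$, and each site has at most $\Delta=2b\kappa$ wires.

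Apply Lemma 4 with $\lambda=2\lceil2\Delta/t\rceil+t$. Then
$$\lambda t^2\le4\Delta t+2t^3\le32cm\kappa+8\kappa t+2t^3.$$
Filling in the tables and routing cost $s\cdot2^{O(\lambda t)}$, and $\lambda t\le\delta\lambda t^2$. By Lemma 5, the cost over all terms is
$$s^{t/2+O(1)}\,2^{O(\delta\lambda t^2)}\le(sn)^{O(t^3)}\,n^{O(\delta cm)}.$$
For large $B$, the last factor is at most $n^{\varepsilon m}$. ∎

**Example 2 (Products of Incompatible Models).** Take a fixed number of models of the same $m$ binary variables. They may be hidden Markov models that read the variables in different orders, weighted grammars, or sum-product networks. If their tensor graphs have size $2^{o(m)}$, then the normalization constant of their product can be computed with $2^{o(m)}$ operations.

### 3.3 Polynomial Statistics

We can now state the main theorem. For a polynomial $g$, let $g(\partial)$ be the differential operator obtained by substituting $\partial/\partial x_i$ for $x_i$. There is no restriction on the degree or shape of the graph being averaged or differentiated.

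**Theorem 2 (Polynomial Statistics and Differential Operators).** For every $0<\varepsilon\le1/2$ there is $C\le2^{(1/\varepsilon)^{O(1)}}$ such that the following holds. Let $g$ be a polynomial in $n$ variables of degree at most $d$, where $d\ge1$, given by a graph of size at most $s$, where $s\ge n$. Then
$$(2^ds)^C\binom{n+d}{d}^{\varepsilon}$$
operations suffice to compute either of the following:

1. $\langle g\rangle_G$, for any graph $G$ of size at most $s$ with any weights and features;
2. $(g(\partial)P)(x^0)$, for any polynomial $P$ given by a graph of size at most $s$ and any $x^0\in K^n$.

*Proof.* Divide the variables into $d$ groups of size at most $n'=\max(2,\lceil n/d\rceil)$, and index them as $x_{j,a}$. Pad the groups with unused variables. The polynomial $g$ is the sum of at most $\binom{2d}{d}\le4^d$ components $g_{\boldsymbol d}$. Both quantities are linear in $g$, so we treat one component.

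Lemma 2 gives a tensor graph for a function $T$ that represents $g_{\boldsymbol d}$ as in (2), on a set $I$ of at most $d$ positions. For each $p\in I$, introduce a new group of variables $y_{p,1},\dots,y_{p,n'}$.

For the first quantity, replace each source $v$ of $G$ by a graph for
$$w(v)\prod_{p\in I}\Big(1+\sum_a\phi_{j(p),a}(v)\,y_{p,a}\Big).$$
In the resulting polynomial, the coefficient of $\prod_p y_{p,a_p}$ is
$$T'(\boldsymbol a)=\sum_{\boldsymbol i}c_{\boldsymbol i}\Big(\prod_v w(v)^{i_v}\Big)\prod_{p\in I}\Big(\sum_v i_v\,\phi_{j(p),a_p}(v)\Big).$$

For the second quantity, substitute $x^0_{j,a}+\sum_{p:\,j(p)=j}y_{p,a}$ for $x_{j,a}$ in $P$. The coefficient of $\prod_p y_{p,a_p}$ is then
$$T'(\boldsymbol a)=\Big(\prod_{p\in I}\frac{\partial}{\partial x_{j(p),a_p}}\,P\Big)(x^0).$$

In either case, (2) shows that the desired quantity for $g_{\boldsymbol d}$ equals $\sum_{\boldsymbol a}T(\boldsymbol a)T'(\boldsymbol a)$. Lemma 2, with degree 1 in each new group, gives a tensor graph for $T'$. Both tensor graphs have size $O(3^d\,sdn)\le(2^ds)^{O(1)}$.

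Apply Theorem 1 with $c=2$. Since $\binom{n+d}{d}\ge(1+n/d)^d$, we have $(n')^d\le2^d\binom{n+d}{d}$, and the bound follows. ∎

**Corollary 1 (Averaging versus Evaluating).** Consider a family of polynomials $g$ of degree $d$ in $n$ variables, with $d\to\infty$ and $n/d\to\infty$. Let $R=\binom{n+d}{d}$. The following are equivalent:

1. $g$ has graphs of size $R^{o(1)}$.
2. For every family of graphs $G$ of size $R^{o(1)}$, there are straight-line programs of length $R^{o(1)}$ that compute $\langle g\rangle_G$ from the weights and features.

*Proof.* From $R\ge(1+n/d)^d$ we get $2^d=R^{o(1)}$ and $n=R^{o(1)}$. Under the first condition, Theorem 2 therefore gives cost $R^{\varepsilon+o(1)}$ for every fixed $\varepsilon$. Conversely, if $G$ is a single source with weight 1 and feature vector $z$, then $\langle g\rangle_G=g(z)$. ∎

For Example 1 we have $d=2m$ and $n=2mk$, so $R\le(e(k+1))^{2m}$. By Lemma 1, forward and forward-backward algorithms need dimension $R^{1/2-o(1)}$ for this statistic, although it has a graph of size $O(mk)$.

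**Example 3 (Counting Multilinear Monomials).** Let $g$ be the elementary symmetric polynomial of degree $d$, which has a graph of size $O(nd)$. Then $(g(\partial)P)(0)$ is the sum of the coefficients of the multilinear monomials of degree $d$ in $P$. For graphs of size $n^{O(1)}$, Theorem 2 computes this sum with $\binom nd^{o(1)}$ operations as $d,n/d\to\infty$. The black-box optimal algorithm of Pratt (2019) takes $\binom{n}{\lfloor d/2\rfloor}n^{O(1)}$ operations.

For large $d\le\log n$, we may choose $\varepsilon=(\log d)^{-\gamma'}$, with a small absolute constant $\gamma'>0$, so that $C\le\sqrt d$. The cost is then $n^{O(d/(\log d)^{\gamma'})}$. The same bounds hold for the iterated Laplacian, where $g=(x_1^2+\dots+x_n^2)^{d/2}$.

### 3.4 Tensor Products of Semialgebras

We return to the general framework. Let $A_1,\dots,A_m$ be algebras, and let each source of $G$ carry a pure tensor $\xi_1(v)\otimes\dots\otimes\xi_m(v)$, given by its factors. Let $\mathcal M\colon A_1\times\dots\times A_m\to K$ be $m$-linear, and let $L$ be the induced linear map on the tensor product. The quantity computed in Corollary 1 and Framework 1 of Azuma et al. is $L(\alpha_G)$, with each $\xi_j$ supplied by a monoid homomorphism.

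**Theorem 3 (Only the Blocks Multiply).** For all $\ell\ge1$ and $0<\varepsilon\le1/2$ there is $C$ such that the following holds. Let each $A_j$ have dimension at most $n$, order at most $\ell$, and $\sigma_j$ blocks. Suppose that $G$, and a graph for $\mathcal M$ in the coordinates of its arguments, have size at most $s$, where $s\ge n\ge2$. Then $L(\alpha_G)$ can be computed with
$$\sigma_1\cdots\sigma_m\,(2^ms)^C\,n^{\varepsilon m}$$
operations. In particular, if $n,m\to\infty$ and $s=n^{o(m)}$, the cost is $\sigma_1\cdots\sigma_m\,n^{o(m)}$.

*Proof.* The tensor product is a direct product of $\sigma_1\cdots\sigma_m$ algebras, one for each choice of a block in every $A_j$. Pure tensors project to pure tensors, and $L(\alpha_G)$ is the sum of the contributions of these algebras. The restriction of $\mathcal M$ to a choice of blocks is obtained by setting the other coordinates to zero. It therefore suffices to treat $A_j=K1\oplus N_j$.

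Let $e_{j,1},\dots,e_{j,n}$ be the basis of $N_j$, padded with zeros. Replace each source $\bigotimes_j(c_j+\sum_ac_{j,a}e_{j,a})$ by a graph for $\prod_j(c_j+\sum_ac_{j,a}x_{j,a})$. This gives a graph of size $O(smn)$ for a polynomial $P$.

The algebra homomorphism that sends $x_{j,a}$ to $e_{j,a}$ in the $j$-th factor maps $P$ to $\alpha_G$. It maps $P_{\boldsymbol d}$ to zero if some $d_j>\ell$. Hence
$$L(\alpha_G)=\sum_{\boldsymbol d\in\{0,\dots,\ell\}^m}\ \sum_{\boldsymbol a}T_{\boldsymbol d}(\boldsymbol a)\,T'_{\boldsymbol d}(\boldsymbol a),$$
where $T_{\boldsymbol d}$ is given by Lemma 2 and
$$T'_{\boldsymbol d}(\boldsymbol a)=\mathcal M\Big(\prod_{p:\,j(p)=1}e_{1,a_p},\ \dots,\ \prod_{p:\,j(p)=m}e_{m,a_p}\Big).$$

To obtain a tensor graph for $T'_{\boldsymbol d}$, apply Lemma 2 to $\mathcal M$ with degree 1 in each argument. By the construction in that lemma, each non-constant source stands for one coordinate of one argument $j$. Replace it by that coordinate of $\prod_{p:\,j(p)=j}e_{j,a_p}$. This is a function of $d_j\le\ell$ positions, so it has a tensor graph of size $O(\ell n^\ell)$. Equal scopes remain equal under the substitution, and disjoint scopes remain disjoint.

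Both tensor graphs have size $(2^ms)^{O(\ell)}$ and at most $\ell m$ positions. Apply Theorem 1, with $c=2$ and with $\varepsilon/\ell$ in place of $\varepsilon$, to each of the $(\ell+1)^m$ choices of $\boldsymbol d$. ∎

### 3.5 Conditions Favoring Forward Algorithms

If every $A_j$ has order zero, Theorem 3 gains nothing over the forward algorithm. The next theorem explains the obstacle.

**Theorem 4 (Blocks Encode Boolean Circuits).** Let $K=\mathbb Q$ and $\mathcal M=L_1\cdots L_m$, where the linear form $L_j$ is non-zero on every block of $A_j$. Let $N=\sum_j\lfloor\log\sigma_j\rfloor$. For every Boolean circuit $\Phi$ with $N$ inputs, there is a graph $G$ of size $O(|\Phi|)$, with pure tensors on its sources, such that $L(\alpha_G)$ is the number of satisfying assignments of $\Phi$.

*Proof.* Label $2^{\lfloor\log\sigma_j\rfloor}$ blocks of $A_j$ by distinct strings of $\lfloor\log\sigma_j\rfloor$ bits. Let $\eta_{j,i}$ be the sum of the identities of the blocks whose label has $i$-th bit 1. Represent input $(j,i)$ by $1\otimes\dots\otimes\eta_{j,i}\otimes\dots\otimes1$, conjunction by product, and negation by $x\mapsto1+(-1)x$. On each choice of labeled blocks, the result is the identity times the value of $\Phi$ on the labels.

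Choose $u_j\in A_j$ that vanishes on the unlabeled blocks and whose component in each labeled block is mapped to 1 by $L_j$. Multiply the output by $u_1\otimes\dots\otimes u_m$. Then $L$ sums $\Phi$ over all assignments. ∎

Suppose that $\sigma_j=n^{\Omega(1)}$ for all $j$, and that the factor $\sigma_1\cdots\sigma_m$ in Theorem 3 could be replaced by its $(1-\delta)$-th power for a fixed $\delta>0$. Then the satisfying assignments of arbitrary Boolean circuits of size $2^{o(N)}$ could be counted with $2^{(1-\delta+o(1))N}$ ring operations. We know of no such algorithm.

## 4. Conclusion

In this paper, we have shown that the dimension of the smallest semialgebra does not measure the cost of a higher-order statistic. When the order grows and the number of features grows faster, averaging a polynomial is as easy as evaluating it, at the scale $R^{o(1)}$. In a tensor product of large primitives of bounded order, the nilpotent parts contribute only $n^{o(m)}$. The results apply to trellises, parse forests, sum-product networks, and arbitrary arithmetic circuits.

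The results have three limitations. The constant $C$ is very large and the cost is not linear in the size of the graph, so the algorithms are not practical. Theorem 4 is a reduction and not an unconditional lower bound. Finally, we gain nothing when $n=O(d)$. That case contains the cross moment of $d$ scalar features, and with it the permanent.

## Appendix A. Proof of Lemma 1

For $\boldsymbol a\in[k]^m$, let $z_{\boldsymbol a}$ have $u_j$ equal to the $a_j$-th unit vector and $u_j'=0$. Define $z'_{\boldsymbol a}$ with the two roles exchanged. The matrix with entries $F_{m,k}(z_{\boldsymbol a}+z'_{\boldsymbol a'})$ is the identity of order $k^m$.

For a forward algorithm, $F(z+z')=L(f(z)f(z'))$ is a bilinear form in $f(z)$ and $f(z')$. The matrix therefore has rank at most $\dim A$. For (1), $F(z+z')$ is a bilinear form in $f(z)\otimes(1,z)$ and $f(z')\otimes(1,z')$, so the rank is at most $(2mk+1)\dim A$. This proves the first two statements.

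The third uses the classical counting argument for monotone circuits (Jerrum and Snir, 1982). There is a constant $h>0$ such that, for all large even $V$, some cubic graph $H$ on $V$ vertices has at least $h|U|$ edges leaving every set $U$ of at most $V/2$ vertices (Bollobás, 1988). Take $V=2m/3$ and $\gamma=2h/9$. Then $H$ has $m$ edges, and at least $\gamma m$ of them leave every set of between $V/3$ and $2V/3$ vertices.

Orient and number the edges. For each vertex $x$ and each labeling $\boldsymbol a\in[k]^3$ of its three edges, create a source with weight $w_{x,\boldsymbol a}$. If edge $j$ leaves $x$, the feature $u_j$ of this source is the unit vector given by the label of $j$. If edge $j$ enters $x$, the same holds for $u'_j$. All other features are zero. Let $G$ be the product, over $x$, of the sum of the sources of $x$. Then
$$Z=\langle F_{m,k}\rangle_G=\sum_{\boldsymbol a\in[k]^m}\prod_x w_{x,\boldsymbol a|_x}.$$

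Consider a graph of size $s$ for $Z$ with non-negative constants. Remove the nodes that compute zero and then those that do not reach the output. Since nothing cancels, each node has a fixed monomial whose product with every monomial of that node occurs in $Z$. So all monomials of the node involve the same set of vertices, each vertex once. The graph is thus a tensor graph whose positions are the vertices, if we read $w_{x,\boldsymbol a}$ as the indicator of letter $\boldsymbol a$ at position $x$.

Apply equation (3) of Appendix C with $b=2V/3$. It writes $Z$ as a sum of at most $s$ products $PQ$ with non-negative coefficients, where $P$ involves a set $U$ of between $V/3$ and $2V/3$ vertices and $Q$ involves the rest. Every monomial of $P$ must agree with every monomial of $Q$ on the labels of the edges leaving $U$. These labels are therefore fixed, and $PQ$ has at most $k^{m-\gamma m}$ monomials. As $Z$ has $k^m$ monomials, $s\ge k^{\gamma m}$. ∎

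## Appendix B. Proof of Lemma 2

Order the positions within each group. For each node $v$ and each $S\subseteq I$, we create a node $(v,S)$ with scope $S$. It represents, in the sense of (2), the component of $\alpha(v)$ whose degree in each group is the number of positions of $S$ in that group.

- A constant source is kept for $S=\emptyset$, and gives zero otherwise.
- A source $x_{j,a}$ becomes $[\![a_p=a]\!]$ for $S=\{p\}$ with $j(p)=j$, and gives zero otherwise.
- If $v$ is a sum, then $(v,S)$ is the sum of the nodes $(u,S)$ over the inputs $u$ of $v$.
- If $v=u\cdot u'$, then $(v,S)=\sum_{S'}(u,S')\cdot(u',S\setminus S')$. Here $S'$ ranges over the subsets of $S$ that contain an initial segment of the positions of $S$ in each group.

There is exactly one such $S'$ for each way of dividing the degrees between $u$ and $u'$, so the representation is correct by induction. Nodes that are zero by construction are omitted. If the output is omitted, we use a product of $|I|$ zero sources. There are at most $3^{|I|}$ pairs $S'\subseteq S$, which gives the size bound. ∎

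## Appendix C. Proof of Lemma 3

If $m\le b$, then $T$ is a single table. Otherwise, walk from the output toward the sources, always moving to an input of largest scope. Let $v$ be the first node with $|I(v)|\le b$. Then $|I(v)|>b/2$.

Let $D$ be the set of nodes reachable from $v$, including $v$. Their scopes contain the non-empty set $I(v)$, so a product has at most one input in $D$. Define two graphs.

- In $G_1$, replace $v$ by the constant 1, and delete the inputs outside $D$ from every sum in $D\setminus\{v\}$. This is a tensor graph of size at most $s$ on $I\setminus I(v)$.
- In $G_0$, set $v$ to zero. That is, delete $v$, and then repeatedly delete products that have lost an input and sums that have lost all inputs. Either the output is deleted, or this is a smaller tensor graph on $I$.

Let $\alpha_1$ and $\alpha_0$ be their forward variables, with $\alpha_0=0$ on deleted nodes. Nodes outside $D$ keep their values in both graphs. By induction in topological order,
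$$\alpha(u)=\alpha(v)\,\alpha_1(u)+\alpha_0(u)\qquad\text{for all }u\in D.$$
Apply this to the output, and repeat the argument on $G_0$ until the output is deleted. We obtain
$$T=\sum_{i=1}^{s'}P_iQ_i,\qquad s'\le s,\tag{3}$$
where $P_i$ and $Q_i$ have complementary scopes and tensor graphs of size at most $s$. The scope of $P_i$ has size in $(b/2,b]$. The only new constant introduced is 1.

Now apply the same procedure to each $Q_i$. Each level of the recursion removes more than $b/2$ positions, so there are at most $2m/b$ levels. Each level adds one table and multiplies the number of terms by at most $s$. ∎

## Appendix D. Proof of Lemma 4

We use two-hop routing (cf. Valiant and Brebner, 1981). Number the sites modulo $t$. Each wire shares a site with fewer than $2\Delta$ others. We can therefore color the wires greedily with $0,\dots,2\Delta-1$ so that the wires at each site have distinct colors.

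Route each wire through the site whose number is congruent to its color, unless that site is already one of its ends. The intermediate site multiplies its table by the indicator that the two halves carry the same bit. The value of the network is unchanged.

A wire between sites $x$ and $y$ now comes from an original wire at $x$ with color congruent to $y$, or from one at $y$ with color congruent to $x$. There are at most $2\lceil2\Delta/t\rceil$ of these. Pad to $\lambda$ wires. Each table has at most $2^{\lambda t}$ entries. ∎

## Appendix E. Proof of Lemma 5

Step 1 below is a two-piece decomposition of a pair of equality constraints. At $j=\lambda/2$ it has $12^{\lambda/2}$ terms per piece, and we took the idea from the decomposition of that size in Lemma 8 of arXiv:2612.34699. We first prove one round of reduction.

**Claim.** Let $p\ge2^{10}$ be an integer, $t=p^8$, $\lambda\ge p^2$, and $\mu=\lambda t^2$. The value of a $(t,\lambda)$-network is the sum of the values of $2^{O(\mu/p)}$ $(p,\lambda')$-networks, where $\lambda'=\lfloor0.95\mu/p^2\rfloor\ge\lambda$. These can be constructed with $2^{O(\mu/p)}$ operations.

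**Step 1: rewriting a rectangle.** Arrange the sites in a $q\times q$ grid, where $q=p^4$. A *rectangle* consists of two rows $x<x'$ and two columns $y<y'$. Any two sites in different rows and columns form a diagonal of exactly one rectangle.

Fix a rectangle, and pair the $\lambda$ wires on one diagonal with those on the other. Regard each wire as an equality constraint between a bit at each of its ends. For one pair of wires, let $z_1,z_2,z_3,z_4$ be the bits at $(x,y)$, $(x',y')$, $(x,y')$, $(x',y)$, respectively. Inspection shows that
$$[\![z_1=z_2]\!]\,[\![z_3=z_4]\!]=(z_3-z_1)(z_4-z_2)+[\![z_1=z_4]\!]\,[\![z_2=z_3]\!].\tag{4}$$
The first summand is a function of row $x$ times a function of row $x'$. The second is a function of column $y$ times a function of column $y'$.

Multiply (4) over the $\lambda$ pairs. Write the product as $\sum_{j=0}^\lambda\Theta_j$, where $\Theta_j$ collects the terms that use the first summand exactly $j$ times.

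View $\Theta_j$ as a $4^\lambda\times4^\lambda$ integer matrix, with first index the bits in row $x$ and second index the bits in row $x'$. As a $4\times4$ matrix, the first summand of (4) is $ee^{\mathsf T}$, where $e=(0,1,-1,0)^{\mathsf T}$. Choose $U\in GL_4(\mathbb Z)$, indexed by $\{0,1,2,3\}$, whose column 0 is $e$. Then $U^{-1}ee^{\mathsf T}$ vanishes unless its first index is 0. Hence $(U^{-1})^{\otimes\lambda}\Theta_j$ vanishes unless its first index is a word with at least $j$ zeros.

The sum of $3^{\text{number of zeros}}$ over all words is $6^\lambda$, so there are at most $\min(4^\lambda,6^\lambda3^{-j})$ such words. Multiplying back by $U^{\otimes\lambda}$ factors $\Theta_j$ into two integer matrices with at most this inner dimension. Thus $\Theta_j$ can be replaced by one table in each of the two rows, joined by $h(j)$ wires, where
$$h(j)\le\min\big(2\lambda,\ \lambda\log6-j\log3+1\big).\tag{5}$$
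The same argument applies to the columns, with $e=(1,0,0,1)^{\mathsf T}$. So $\Theta_j$ can instead be replaced by one table in each of the two columns, joined by $h(\lambda-j)$ wires.

**Step 2: choosing rows or columns.** Expand every rectangle in this way. There are at most $(\lambda+1)^{t^2}\le2^{2\mu/p}$ terms, each specified by a number $j_Q$ for every rectangle $Q$.

Fix a term. The mean of $j_Q$ or the mean of $\lambda-j_Q$ is at least $\lambda/2$. We treat the first case; the second is the same with columns in place of rows.

Use the row replacement in every rectangle. Let $w_{xx'}$ be the resulting number of wires between rows $x$ and $x'$. These are the $\lambda q$ wires within columns and the new wires of $\binom q2$ rectangles. By (5),
$$w_{xx'}\le W:=\lambda q^2.$$
The second bound in (5) is linear in $j$, so the mean of $h(j_Q)$ is at most $\frac\lambda2\log12+1\le1.8\lambda$. The mean of $w_{xx'}$ is therefore at most
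$$\lambda q+0.9\lambda q(q-1)\le0.91W.$$

**Step 3: merging rows evenly.** Assign the rows independently and uniformly to $p$ groups, and put $\nu=q/p=p^3$. For two distinct groups, let $Y$ be the number of wires between them. It is the sum, over ordered pairs $x\ne x'$, of $w_{xx'}$ times the indicator that $x$ lies in the first group and $x'$ in the second. Hence $\mathbb E\,Y\le0.91W\nu^2$.

Two such indicators are positively correlated only if their pairs share the first row or share the second row. It follows that
$$\operatorname{Var}Y\le W^2(\nu^2+2\nu^3)\le3W^2\nu^3.$$
By Chebyshev's inequality, $Y>0.95W\nu^2$ with probability at most $1875/\nu$. Likewise, a given group has more than $2\nu$ rows with probability at most $1/\nu$. Since
$$\binom p2\frac{1875}{\nu}+\frac p\nu<1,$$
some assignment avoids all these events. We find one by trying all $p^q\le2^{\mu/p}$ assignments.

Merge each group into one site by multiplying its tables and summing over its internal bits. As $W\nu^2=\mu/p^2$, any two groups are joined by at most $\lambda'$ wires. A group has at most $2\nu q$ original sites. It thus involves at most $2\mu/p$ ends of original wires, and at most $2\nu qW=2\mu/p$ ends of new wires. Its table can be computed directly with $2^{O(\mu/p)}$ operations. Padding completes the proof of the claim.

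**Iteration.** Let $p_0=\max(2^{10},\lceil1/\delta\rceil)$ and $p_{i+1}=p_i^8$. Let $r$ be the least integer with $0.95^r\le\delta$, and put $t=p_r$. Then $\log t=8^r\log p_0=(1/\delta)^{O(1)}$.

Given a $(t,\lambda)$-network with $\lambda\ge t$, put $\mu=\lambda t^2$ and apply the claim with $p=p_{r-1},\dots,p_0$ in turn. The hypothesis on $\lambda$ persists because $\lambda$ never decreases. Each round multiplies $\mu$ by at most $0.95$.

Since $\sum_i1/p_i\le2\delta$, the number of networks produced and the total work are both $2^{O(\delta\mu)}$. Each final network has at most $0.95^r\mu\le\delta\mu$ wires, and we evaluate it from the definition. ∎
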